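# The Cost of Linear Coding in the Epistemic Logic of Communication Chains

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kane and Naumov axiomatized knowledge in communication chains under arbitrary protocols. This paper determines the cost of requiring protocols to be linear over a field, while atomic propositions remain arbitrary properties of messages. One more axiom restores completeness, but each further channel costs an exponential. For every fixed number $n\ge4$ of channels, satisfiability is $(n-2)$-NEXPTIME-complete, and some formulas that general protocols satisfy with polynomially many messages require, under linear protocols, a number of messages given by a tower of $n-2$ exponentials. On every other finite connected loopless network with at least three channels, that is, on every such network that is not a chain, satisfiability by linear protocols is undecidable.

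## 1. INTRODUCTION

Consider two ways of passing a four-letter string along a row of players. In the Telephone game of Kane and Naumov [12], a player may alter one letter, so three consecutive channels might carry $(cold, cord, card)$. In the *Shift game*, a player deletes the first letter and appends any letter, as in $(scar, care, area)$. If letters are elements of a field, then the rules of the Shift game are linear equations. We call such protocols *linear*. Throughout this paper the word refers to the coding, and never to the shape of the network.

Write $\Box_k\varphi$ if an observer of channel $k$ can infer $\varphi$. This language distinguishes the two games. Let $p$ say that the second message is not $word$. On the run $(cold, cord, card)$, formula $\Box_1\Box_2p$ is true, because $cold$ and $word$ differ in two places. Formula $\Box_2\Box_1p$ is false, because the first message might have been $cord$ as far as the second observer knows. By contrast, every linear protocol satisfies

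$$\Box_k\Box_m\varphi\to\Box_m\Box_k\varphi. \tag{1}$$

Kane and Naumov showed that their completeness theorem survives the restriction to directed protocols. Formula (1) shows that it does not survive the restriction to linear ones. We prove that (1) is the only missing axiom, over any field (Theorem 2).

Our main result is a lower bound. Let $\exp_0(s)=s$ and $\exp_{h+1}(s)=2^{\exp_h(s)}$. For each fixed $n\ge4$ we construct formulas of length $O(s)$ about $n$ channels that can be satisfied with $O(\log s)$ bits per message. They can also be satisfied by linear protocols, but only with at least $\exp_{n-3}(s)$ bits on every channel (Theorem 3). The height of this tower is optimal. The construction also gives the exact complexity of satisfiability by linear protocols (Theorem 4):

| channels | 2 | 3 | 4 | 5 | $n\ge4$ |
|---|---|---|---|---|---|
| complete for | NEXPTIME | 2-NEXPTIME | 2-NEXPTIME | 3-NEXPTIME | $(n-2)$-NEXPTIME |

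Finally, among finite connected loopless networks with at least three channels, only chains have a decidable problem (Theorem 5). In all these results linearity restricts what the parties do. Atomic propositions are arbitrary properties of a single message, as in [12].

The closest sequel to [12] is by Naumov and Tao [13]. They extended the completeness theorem to connected networks and proposed reading formulas as specifications for protocol design. Their protocols are unrestricted. Gaps between linear and nonlinear solutions are familiar from network coding [4], where the specification concerns transmission rates. Axiom (1) comes from products of modal logics [6], and Burigana et al. [3] use it as an epistemic principle. Our relay protocols are suggested by the decomposition of linear data on a path into intervals [7, 5], although the proofs do not use that decomposition.

Nested counters go back to Stockmeyer [15]. The counters closest to ours are those of Göller, Jung, and Lohrey [8] for product modal logics and of Pratt-Hartmann, Szwast, and Tendera [14] for the fluted fragment. Both spend two levels of nesting on each exponential, one for each of the two numbers being compared. We spend a single channel, by having shorter intervals of the chain certify that numbers held by longer intervals differ. Our upper bound adapts the iterated types of [14, 1]. The two-channel case is essentially the known complexity of two-variable logic [9], and Theorem 5 rests on the classical idea of describing tilings with three variables [11].

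## 2. SYNTAX AND SEMANTICS

Until Section 8 the chain has channels $1,\dots,n$, where $n\ge2$. The language and Definitions 1 and 2 are those of [12].

Channel $k$ has a countably infinite set $P_k$ of atomic propositions, and these sets are disjoint. Formulas are built from atomic propositions and $\bot$ by $\to$ and $\Box_1,\dots,\Box_n$. The other connectives, including exclusive or $\oplus$ and $\Diamond_k=\neg\Box_k\neg$, are abbreviations. A *prime formula of channel $k$* is an element of $P_k$ or a formula $\Box_k\psi$. The set $\Phi(A)$ consists of the Boolean combinations of prime formulas of channels in $A$. The length $|\varphi|$ counts each atomic proposition as one symbol.

DEFINITION 1. *A protocol consists of sets $V_k$ of values, local conditions $L_k\subseteq V_{k-1}\times V_k$ for $1<k\le n$, and a relation $Tr\subseteq\bigcup_k(V_k\times P_k)$. A run is a tuple $r\in\prod_kV_k$ with $(r(k-1),r(k))\in L_k$ whenever $1<k\le n$. We write $r\sim_kr'$ for $r(k)=r'(k)$.*

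DEFINITION 2. *For $p\in P_k$, let $r\Vdash p$ mean $Tr(r(k),p)$. Let $r\Vdash\Box_k\varphi$ mean that $r'\Vdash\varphi$ for all runs $r'\sim_kr$. Boolean connectives are classical. A protocol satisfies $\varphi$ if $r\Vdash\varphi$ for at least one of its runs.*

If $r\sim_kr'$, then the tuple that follows $r$ up to channel $k$ and $r'$ afterwards is a run. We say that it is obtained by *splicing*.

An *interval* is a set of channels $I=[a,b]$ with $a\le b$. Its *level* is $b-a$. If $a<b$, then its *children* are $I^-=[a,b-1]$ and $I^+=[a+1,b]$, and $I$ is their *parent*.

DEFINITION 3. *A protocol is*

1. *linear over a field $\mathbb F$ if each $V_k$ is a finite-dimensional vector space over $\mathbb F$ and each $L_k$ is a subspace;*
2. *permutable if ${\sim_k}\circ{\sim_m}={\sim_m}\circ{\sim_k}$ for all $k,m$;*
3. *a relay protocol if there are nonempty sets $D_I$, one for each interval, such that $V_k=\prod_{I\ni k}D_I$ and the local conditions say that adjacent values agree on their common coordinates.*

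A run $u$ of a relay protocol amounts to an independent choice of a *secret* $u_I\in D_I$ for each interval. Exactly the channels of $I$ see $u_I$. The relation ${\sim_k}\circ{\sim_m}$ is agreement on the secrets seen by both $k$ and $m$, so relay protocols are permutable.

LEMMA 1. *A formula satisfied by a relay protocol with finite sets $D_I$ is satisfied by a linear relay protocol over any given field $\mathbb F$.*

PROOF. Choose surjections $\mathbb F^{d_I}\to D_I$, take the spaces $\mathbb F^{d_I}$ as new sets of secrets, and pull back $Tr$. The induced map on runs is surjective and sends each $\sim_k$-class onto a $\sim_k$-class. By induction on formulas, it preserves truth. □

For a permutable protocol and $I=[a,b]$, put ${\approx_I}={\sim_a}\circ{\sim_b}$.

LEMMA 2. *In a permutable protocol, $\approx_I$ is the least equivalence relation containing $\sim_k$ for all $k\in I$. If $I$ has positive level, then ${\approx_I}={\approx_{I^-}}\circ{\approx_{I^+}}={\approx_{I^+}}\circ{\approx_{I^-}}$.*

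PROOF. The composition of two commuting equivalence relations is the least equivalence relation containing both. If $r\sim_kr'$ with $k\in I$, then splicing gives a run $r''$ with $r\sim_ar''\sim_br'$. This proves the first claim. The second follows from ${\sim_a}\subseteq{\approx_{I^-}}\subseteq{\approx_I}$ and ${\sim_b}\subseteq{\approx_{I^+}}\subseteq{\approx_I}$. □

We write $[r]_I$ for the $\approx_I$-class of $r$. Classes of $\approx_{[1,n]}$ are called *components*. Thus $\Box_1\Box_n\varphi$ says that $\varphi$ holds throughout the current component. A function is *invariant* under an equivalence relation if it is constant on each class.

## 3. AXIOMS

The first five axioms below form the system of [12]. The sixth is formula (1).

1. Distributivity: $\Box_k(\varphi\to\psi)\to(\Box_k\varphi\to\Box_k\psi)$.
2. Reflexivity: $\Box_k\varphi\to\varphi$.
3. Self-Awareness: $\varphi\to\Box_k\varphi$, for $\varphi\in\Phi(\{k\})$.
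4. Gateway: $\Box_k\varphi\to\Box_m\varphi$, for $k<m$ and $\varphi\in\Phi([m,n])$, or for $m<k$ and $\varphi\in\Phi([1,m])$.
5. Disjunction: $\Box_k(\varphi\vee\psi)\to\Box_k\varphi\vee\Box_k\psi$, for $\varphi\in\Phi([1,k])$ and $\psi\in\Phi([k,n])$.
6. Commutativity: $\Box_k\Box_m\varphi\to\Box_m\Box_k\varphi$.

The notation $\vdash\varphi$ refers to derivability from these axioms and propositional tautologies by Modus Ponens and Necessitation.

## 4. EXAMPLES

Two derivations show the effect of the new axiom: it turns $\Box_a\Box_b$ into common knowledge among the channels of $[a,b]$. The lower bound will store numbers in this common knowledge.

PROPOSITION 1. *If $a\le k\le b$, then $\vdash\Box_a\Box_b\varphi\to\Box_k\varphi$.*

PROOF. The formula $\Box_a\Box_b\varphi\to\Box_k\Box_b\varphi$ is a tautology or an instance of Gateway. Now apply Reflexivity under $\Box_k$. □

PROPOSITION 2. *If $a\le k\le b$, then $\vdash\Box_a\Box_b\varphi\to\Box_k\Box_a\Box_b\varphi$.*

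PROOF. Self-Awareness, used twice, leads from $\Box_a\Box_b\varphi$ to $\Box_a\Box_a\Box_b\Box_b\varphi$. Commutativity under $\Box_a$ gives $\Box_a\Box_b\Box_a\Box_b\varphi$. Apply Proposition 1. □

## 5. SOUNDNESS

The next lemma is Mal'cev's standard argument for permuting congruences.

LEMMA 3. *If each $V_k$ is a group and each $L_k$ is a subgroup, then the protocol is permutable. In particular, linear protocols are permutable.*

PROOF. The runs form a group. If $r_1\sim_kr_2\sim_mr_3$, then $r_1\sim_mr_1r_2^{-1}r_3\sim_kr_3$. □

THEOREM 1. *If $\vdash\varphi$, then $\varphi$ holds on all runs of all permutable protocols.*

PROOF. Axioms 1–5 hold in all protocols [12, Section 5]. Axiom 6 holds by the definition of permutability. Both rules preserve truth on all runs of a protocol. □

## 6. COMPLETENESS

We prove completeness together with a bound on the size of protocols. Put $h(2)=1$, $h(3)=2$, and $h(n)=n-2$ for $n\ge4$.

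THEOREM 2. *For any $n\ge2$, any field $\mathbb F$, and any formula $\varphi$, the following are equivalent:*

1. *$\nvdash\neg\varphi$;*
2. *a permutable protocol satisfies $\varphi$;*
3. *a relay protocol with all $|D_I|\le\exp_{h(n)}(|\varphi|+4)$ satisfies $\varphi$;*
4. *a linear protocol over $\mathbb F$ satisfies $\varphi$.*

PROOF. Lemma 1 gives $3\Rightarrow4$. Lemma 3 and Theorem 1 give $4\Rightarrow1$. For $1\Rightarrow2$ we use the canonical protocol of [12], built from the larger system.

LEMMA 4. *Every consistent formula is satisfied by a permutable protocol.*

PROOF. Let $X,Y,Z$ range over maximal consistent sets, and put $X_k=X\cap\Phi(\{k\})$. Let $V_k$ consist of all sets $X_k$, let $L_k$ consist of all pairs $(X_{k-1},X_k)$, and let $Tr(X_k,p)$ mean $p\in X_k$.

The map $X\mapsto(X_1,\dots,X_n)$ is injective, since $X$ is determined by its prime formulas. To see that every run $r$ is in the image, suppose that $X$ matches $r$ on channels $1,\dots,k$. Choose $Y$ matching $r$ on channels $k,k+1$. We claim that
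$$(X\cap\Phi([1,k]))\cup(Y\cap\Phi([k,n]))$$
is consistent. Otherwise $\vdash\neg\alpha\vee\neg\beta$ for some $\alpha$ in the first set and $\beta$ in the second. By Necessitation and Disjunction, $\Box_k\neg\alpha$ or $\Box_k\neg\beta$ belongs to $X_k=Y_k$. Either case contradicts Reflexivity. A maximal consistent extension of the displayed set matches $r$ on $1,\dots,k+1$. By induction, we may identify runs with maximal consistent sets.

If $\Box_k\psi\in X$ and $Y\sim_kX$, then $\psi\in Y$ by Reflexivity. If $\Box_k\psi\notin X$, then $X_k\cup\{\neg\psi\}$ is consistent. Indeed, $\vdash\alpha\to\psi$ with $\alpha\in X_k$ would give $\vdash\alpha\to\Box_k\psi$ by Necessitation, Distributivity, and Self-Awareness. Induction on $\psi$ now shows that $X\Vdash\psi$ if and only if $\psi\in X$.

Finally, let $X\sim_kY\sim_mZ$. Permutability requires that $X_m\cup Z_k$ be consistent. Suppose that $\vdash\alpha\to\neg\beta$ with $\alpha\in X_m$ and $\beta\in Z_k$. Self-Awareness gives $\vdash\alpha\to\Box_k\neg\beta$ and then, as above, $\vdash\alpha\to\Box_m\Box_k\neg\beta$. By Commutativity, $\Box_k\Box_m\neg\beta\in X$. Hence $\neg\beta\in Z$, a contradiction. □

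It remains to prove $2\Rightarrow3$. Let $W$ be a component of a permutable protocol that contains a run where $\varphi$ holds. Then $\varphi^*=\Diamond_1\Diamond_n\varphi$ holds throughout $W$. Let $e\le|\varphi|+2$ be the number of prime subformulas of $\varphi^*$.

The *color* $c_k(w)$ is the set of prime subformulas of $\varphi^*$ of channel $k$ that are true at $w$. It is $\sim_k$-invariant. Let $c_{\le k}(w)$, $c_{\ge k}(w)$, and $c(w)$ be the unions of the colors over channels at most $k$, channels at least $k$, and all channels. For $I=[a,b]$ of level 0 or 1, put
$$\lambda_I(w)=\{c_{\le a}(w')\mid w'\approx_Iw\},\qquad \mu_I(w)=\{c_{\ge b}(w')\mid w'\approx_Iw\}.$$
We abbreviate a subscript $[k,k]$ to $k$. For $I=[k,k+1]$,
$$\lambda_I(w)=\bigcup_{w'\approx_Iw}\lambda_k(w'),\qquad \lambda_{k+1}(w)=\{\alpha\cup c_{k+1}(w)\mid\alpha\in\lambda_I(w)\}. \tag{2}$$
Only the inclusion $\supseteq$ in the second equation needs an argument. Given $w'\approx_Iw$, choose $w''$ with $w'\sim_kw''\sim_{k+1}w$ and splice $w'$ with $w''$ at $k$. The mirror images of (2) hold for $\mu$. Splicing also gives
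$$\{c(w')\mid w'\sim_kw\}=\{\alpha\cup\beta\mid\alpha\in\lambda_k(w),\ \beta\in\mu_k(w)\}. \tag{3}$$
These equations hold in any permutable protocol equipped with $\sim_k$-invariant colors $c_k$.

DEFINITION 4. *If $I$ has level 0 or 1, the type $\tau_I(w)$ is the pair $(\lambda_I(w),\mu_I(w))$. At higher levels it is the pair of sets*
$$\tau_I(w)=\big(\tau_{I^-}([w]_I),\ \tau_{I^+}([w]_I)\big).$$

Each $\tau_I$ is $\approx_I$-invariant. Put $T_I=\tau_I(W)$. For a child $J$ of $I$ and $z\in T_I$, put
$$C_{I,J}(z)=\{\tau_J(w)\mid w\in W,\ \tau_I(w)=z\}.$$
By Definition 4,
$$C_{I,J}(\tau_I(w))=\tau_J([w]_I)\quad\text{if $I$ has level at least 2.} \tag{4}$$

We define a relay protocol $Q$ by taking $D_I=T_I$, with two exceptions when $n\ge4$. In that case choose, for each $z\in T_{[2,n-1]}$, a run $w_z\in W$ with $\tau_{[2,n-1]}(w_z)=z$. For $I=[1,n-1]$ and $I=[2,n]$, let
$$D_I=\{\tau_I(w_z)\mid z\in T_{[2,n-1]}\}.$$

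LEMMA 5. *$|D_I|\le\exp_{h(n)}(e+2)$ for every interval $I$.*

PROOF. The set $T_{[1,n]}$ is a singleton. An interval of level 0 or 1 has at most $M_1=4^{2^e}$ types, and one of level $t+1\ge2$ has at most $M_{t+1}=4^{M_t}$ types. Induction gives $4M_t\le\exp_{t+1}(e+2)$. For $n\ge4$, all sets $D_I$ have size at most $M_{n-3}$. For $n=3$, they have size at most $M_1$. For $n=2$, the type $\tau_{[1,2]}$ is constant. By (2) and its mirror image, $c_k(w)$ then determines $\tau_k(w)$, so $|D_k|\le2^e$. □

Next we assign a type $f_J(u)\in T_J$ to each run $u$ of $Q$ and each interval $J$, starting with the longest interval. Let $f_{[1,n]}(u)$ be the only element of $T_{[1,n]}$. For any other $J$, put
$$A_J(u)=\bigcap_{I\text{ a parent of }J}C_{I,J}(f_I(u)).$$
Let $f_J(u)=u_J$ if $u_J\in A_J(u)$. Otherwise let $f_J(u)$ be the first element of $A_J(u)$ in a fixed ordering of $T_J$. The function $f_J$ depends only on secrets of intervals containing $J$, so it is $\approx_J$-invariant.

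LEMMA 6. *At each step of this definition, $A_J(u)$ is nonempty.*

PROOF. This is immediate if $J$ has one parent. Otherwise its parents are $I^-$ and $I^+$ for some $I$ of level at least 2. Choose $w$ with $\tau_I(w)=f_I(u)$. By (4), the class $[w]_I$ contains a run of $I^-$-type $f_{I^-}(u)$ and a run of $I^+$-type $f_{I^+}(u)$. By Lemma 2, it contains a single run $w'$ with both types. Then $\tau_J(w')\in A_J(u)$. □

LEMMA 7. *Let $J$ be a child of $K$, where $K\ne[1,n]$ if $n\ge4$. For each run $u$ of $Q$ there is $w\in W$ such that*
$$\tau_K(w)=f_K(u)\quad\text{and}\quad\tau_J([w]_K)\subseteq f_J([u]_K).$$

PROOF. We use downward induction on the level of $K$. Note that $D_J=T_J$.

If $K$ is the only parent of $J$, take any $w$ with $\tau_K(w)=f_K(u)$. Each $z\in\tau_J([w]_K)$ lies in $A_J(u)$, so it is attained by changing $u_J$ to $z$.

Suppose that $J$ has another parent $K'$, and put $I=K\cup K'$. It suffices to find $w$ with $\tau_K(w)=f_K(u)$ such that, for each $z\in\tau_J([w]_K)$, some $u'\approx_Ku$ has $z\in C_{K',J}(f_{K'}(u'))$. Indeed, then $z\in A_J(u')$, and we can change $u'_J$ to $z$.

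If $n\ge4$ and $I=[1,n]$, then $J=[2,n-1]$. Take any $w$ with $\tau_K(w)=f_K(u)$, and obtain $u'$ by changing $u_{K'}$ to $\tau_{K'}(w_z)$. Since $A_{K'}(u')=T_{K'}$, we have $f_{K'}(u')=\tau_{K'}(w_z)$, as required.

In the remaining case, the induction hypothesis gives $w_0$ with $\tau_I(w_0)=f_I(u)$ and $\tau_{K'}([w_0]_I)\subseteq f_{K'}([u]_I)$. By (4), some $w\approx_Iw_0$ has $\tau_K(w)=f_K(u)$. Let $z=\tau_J(w')$ with $w'\approx_Kw$. Since $w'\approx_Iw_0$, there is $u''\approx_Iu$ with $f_{K'}(u'')=\tau_{K'}(w')$. Lemma 2 provides $u'$ with $u\approx_Ku'\approx_{K'}u''$, and this run has the required property. □

A type $\tau_k(w)$ determines $c_k(w)$. Give each run $u$ of $Q$ the color $c_k(u)$ determined by $f_k(u)$, and make $p\in P_k$ true when $p\in c_k(u)$. These colors define functions $\lambda$ and $\mu$ on $Q$.

LEMMA 8. *$(\lambda_k(u),\mu_k(u))=f_k(u)$ for all channels $k$ and runs $u$ of $Q$.*

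PROOF. By symmetry it suffices to compare first coordinates. For $k=1$, both are $\{c_1(u)\}$. Assume the claim for $k$, and let $I=[k,k+1]$. By (2), $\lambda_I(u)$ is the union of the first coordinates of the types $f_k(u')$ with $u'\approx_Iu$.

All these types belong to $C_{I,I^-}(f_I(u))$, so the union is contained in the first coordinate of $f_I(u)$. Lemma 7 and (2) give the opposite inclusion. Now choose $w$ with $\tau_I(w)=f_I(u)$ and $\tau_{k+1}(w)=f_{k+1}(u)$, which is possible because $f_{k+1}(u)\in A_{k+1}(u)$. The second equation of (2), applied to $u$ and to $w$, gives $\lambda_{k+1}(u)=\lambda_{k+1}(w)$. □

We can now complete the proof of the theorem. For a run $u$ of $Q$ and a channel $k$, choose $w_k\in W$ with $\tau_k(w_k)=f_k(u)$. By Lemma 8 and (3),
$$\{c(u')\mid u'\sim_ku\}=\{c(w')\mid w'\sim_kw_k\}. \tag{5}$$
We claim that if $c(u)=c(w)$, then $u$ and $w$ agree on all subformulas of $\varphi^*$. In the induction, only the case $\Box_k\psi$ needs attention. By (5) and the induction hypothesis, $u$ and $w_k$ agree on $\Box_k\psi$. So do $w_k$ and $w$, because $c_k(w_k)=c_k(u)=c_k(w)$.

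By (5), each $c(u)$ equals $c(w)$ for some $w\in W$. Hence $\varphi^*$ holds on all runs of $Q$, and so $Q$ satisfies $\varphi$. Lemma 5 gives the size bound. □

## 7. LOWER BOUNDS

We will force each interval of level $t$ inside $[2,n-1]$ to hold numbers with $\exp_t(s)$ bits. The bits of such a number are addressed by numbers held by the two children of the interval. The difficulty is to ensure that equal addresses return equal bits. We require that, whenever the two children report different bits, their common child holds a position at which their addresses differ.

### 7.1 Counters

Let $\delta_0=(0,0)$, $\delta_1=(1,0)$, and $\delta_2=(0,1)$. For a triple of formulas $S=(S^0,S^1,S^2)$, put
$$Grid_{k,m}(S)=\Diamond_kS^0\wedge\Diamond_kS^1\wedge\Diamond_kS^2\wedge\Diamond_mS^0.$$

LEMMA 9. *Let $W$ be a component of a permutable protocol. Let $g,g':W\to\mathbb Z_N^2$ be $\sim_k$-invariant and $\sim_m$-invariant, respectively. Suppose that, throughout $W$, formula $Grid_{k,m}(S)$ holds and each $S^j$ implies $g'=g+\delta_j$. Then $g$ takes all values on every $\sim_m$-class in $W$, and $g'$ takes all values on every $\sim_k$-class in $W$.*

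PROOF. For a class $E$ of ${\sim_k}\circ{\sim_m}$, the assumptions give $g(E)+\delta_j\subseteq g'(E)\subseteq g(E)$ for each $j$. Thus $g(E)=g'(E)=\mathbb Z_N^2$. For any $w,w''\in E$ there is $w'$ with $w\sim_mw'\sim_kw''$, and then $g(w')=g(w'')$. This proves the claim for $g$. The argument for $g'$ is symmetric. □

Fix $n\ge3$ and $s\ge1$, and put $N_t=\exp_{t+1}(s)$. Call an interval *inner* if it is contained in $[2,n-1]$. An inner interval of level $t$ has a set $R_t$ of *register names*, where
$$R_{n-3}=\{x,y,x',y'\},\qquad R_t=\{x,y,x',y'\}\cup(R_{t+1}\times R_{t+1})\quad\text{for }t<n-3.$$
Register $\rho$ of $I$ is intended to hold a number $\rho_I\in\{0,\dots,N_t-1\}$. Arithmetic on it is modulo $N_t$, and bit 0 is the least significant. We use the following atomic propositions.

- For $I=[k,k]$, $\rho\in R_0$, and $i<s$, there is an atom $\rho_I\langle i\rangle\in P_k$. Its intended meaning is that bit $i$ of $\rho_I$ is 1.
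- For $I=[a,b]$ of level $t\ge1$, $\rho\in R_t$, and $\sigma\in R_{t-1}$, there are atoms $\rho_I^-[\sigma]\in P_a$ and $\rho_I^+[\sigma]\in P_b$. Their intended meanings are that $\rho_I$ has a 1 in position $\sigma_{I^-}$ and in position $\sigma_{I^+}$, respectively.

We next define formulas $Zero_I(\rho)$, $Eq_I(\rho,\pi)$, and $Next_I(\rho,\pi)$, intended to mean $\rho_I=0$, $\pi_I=\rho_I$, and $\pi_I=\rho_I+1$. The last relation has a local description: the two numbers differ in bit 0, and they differ in bit $i+1$ exactly when bit $i$ is 1 in $\rho_I$ and 0 in $\pi_I$. At level 0, all three relations are therefore expressed by Boolean formulas of length $O(s)$. For $I=[a,b]$ of positive level, put
$$
\begin{aligned}
Zero_I(\rho)&=\Box_b\neg\rho_I^-[x],\\
Eq_I(\rho,\pi)&=\Box_b(\rho_I^-[x]\leftrightarrow\pi_I^-[x]),\\
Next_I(\rho,\pi)&=\Box_b\Big(Next_{I^-}(x,y)\to\big((\rho_I^-[y]\oplus\pi_I^-[y])\leftrightarrow(Zero_{I^-}(y)\vee(\rho_I^-[x]\wedge\neg\pi_I^-[x]))\big)\Big).
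\end{aligned}
$$
At every level, let $S_I$ be the triple
$$
\begin{aligned}
S_I^0&=Eq_I(x,x')\wedge Eq_I(y,y'),\\
S_I^1&=Next_I(x,x')\wedge Eq_I(y,y'),\\
S_I^2&=Eq_I(x,x')\wedge Next_I(y,y').
\end{aligned}
$$
For $I$ of level $t\ge1$ and $\sigma,\pi\in R_{t-1}$, the next formula says that no difference between $\sigma_{I^-}$ and $\pi_{I^+}$ is exhibited:
$$
Same_I(\sigma,\pi)=\begin{cases}\bigwedge_{i<s}\big(\sigma_{I^-}\langle i\rangle\leftrightarrow\pi_{I^+}\langle i\rangle\big)&\text{if }t=1,\\[2pt] \bigwedge_{\nu\in R_{t-2}}\big(\sigma^+_{I^-}[\nu]\leftrightarrow\pi^-_{I^+}[\nu]\big)&\text{if }t\ge2.\end{cases}
$$
In the second line, both atoms are addressed by register $\nu$ of the same interval $(I^-)^+=(I^+)^-$.

DEFINITION 5. *Formula $\theta_{n,s}$ is $\Box_1\Box_n$ applied to the conjunction of the following conditions, over all inner intervals $I=[a,b]$. Here $t=b-a$.*

- *Agreement. If $t\ge1$, then for all $\rho\in R_t$ and $\sigma,\pi\in R_{t-1}$,*
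$$Same_I(\sigma,\pi)\to(\rho_I^-[\sigma]\leftrightarrow\rho_I^+[\pi]).$$
- *Left Sharing. For $\rho\in\{x,y\}$, the formulas $q\to\Box_{a-1}q$, where $q$ is any $\rho_I\langle i\rangle$ if $t=0$, and $q$ is $\rho_I^-[x]$ if $t\ge1$.*
- *Right Sharing. For $\rho\in\{x',y'\}$, the formulas $q\to\Box_{b+1}q$, where $q$ is any $\rho_I\langle i\rangle$ if $t=0$, and $q$ is $\rho_I^+[x']$ if $t\ge1$.*
- *Counting. $Grid_{a-1,b+1}(S_I)$.*

For fixed $n$, this formula has length $O(s)$, is computable in time polynomial in $s$, and has modal depth independent of $s$.

LEMMA 10. *Suppose that $\theta_{n,s}$ holds on a component $W$ of a permutable protocol. Then each register $\rho$ of each inner interval $I=[a,b]$ can be assigned a function $\rho_I:W\to\{0,\dots,N_{b-a}-1\}$ so that*

1. *$\rho_I$ is $\approx_I$-invariant, and the atoms of $I$ have their intended meanings;*
2. *$Zero_I$, $Eq_I$, and $Next_I$ have their intended meanings;*
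3. *$(x_I,y_I)$ is $\sim_{a-1}$-invariant, and $(x'_I,y'_I)$ is $\sim_{b+1}$-invariant;*
4. *$(x_I,y_I)$ takes all values on every $\sim_{b+1}$-class, and $(x'_I,y'_I)$ takes all values on every $\sim_{a-1}$-class.*

PROOF. We use induction on the level $t$. At each level, claim 4 follows from claims 2 and 3, Counting, and Lemma 9. At level 0, read the numbers off their atoms. Claims 1 and 2 are immediate, and claim 3 follows from the Sharing conditions. Now let $t\ge1$.

*Claim 1.* Fix $\rho\in R_t$ and an $\approx_I$-class $E$. For $w\in E$ and $\sigma\in R_{t-1}$, call the truth value of $\rho_I^-[\sigma]$ at $w$ a *left report* on position $\sigma_{I^-}(w)$. Define right reports symmetrically. By claim 4 for $I^-$ and $I^+$, every position below $N_{t-1}$ has both a left and a right report.

Any left and right reports on the same position agree. Indeed, suppose that $\sigma_{I^-}(w_1)=\pi_{I^+}(w_2)$ with $w_1,w_2\in E$. Choose $w$ with $w_1\sim_aw\sim_bw_2$. The left report and its position depend only on channel $a$, and the right report and its position only on channel $b$. So both reports are also made at $w$, and $\sigma_{I^-}(w)=\pi_{I^+}(w)$. By claim 1 for the children, $w\Vdash Same_I(\sigma,\pi)$. Agreement makes the two reports equal.

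It follows that all reports on a position agree. On $E$, define $\rho_I$ to be the number whose $N_{t-1}$ bits are these reports. This proves claim 1.

*Claim 2.* On a $\sim_b$-class, the registers of $I$ are constant, while $(x_{I^-},y_{I^-})$ ranges over all pairs of positions. Thus $Zero_I$ and $Eq_I$ inspect every bit. By claim 2 for $I^-$, formula $Next_I$ states exactly the local description of the successor relation.

*Claim 3.* Let $\rho\in\{x,y\}$ and $v\sim_{a-1}w$. Given a position $i$, choose $w'\sim_bw$ with $x_{I^-}(w')=i$. Permutability gives $v'$ with $v\sim_bv'\sim_{a-1}w'$. By claim 3 for $I^-$, we have $x_{I^-}(v')=i$. By Left Sharing, $v'$ and $w'$ agree on $\rho_I^-[x]$. Hence $\rho_I(v)=\rho_I(v')$ and $\rho_I(w)=\rho_I(w')$ agree in bit $i$. The argument for $x'$ and $y'$ is symmetric. □

LEMMA 11. *There is a finite relay protocol on all of whose runs $\theta_{n,s}$ holds, and in which, for each inner $I=[a,b]$, the pair $(x_I,y_I)$ is a coordinate of the secret of $[a-1,b]$ and $(x'_I,y'_I)$ is a coordinate of the secret of $[a,b+1]$.*

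PROOF. Let the secrets consist of exactly these pairs, chosen independently. Define the remaining registers from higher levels to lower ones. Suppose that both parents of $J=[a,b]$ are inner and that $\sigma_{[a-1,b]}\ne\pi_{[a,b+1]}$. Then let register $(\sigma,\pi)$ of $J$ hold the least position at which these numbers differ. In all other cases let it hold 0.

By induction, every channel of an interval can compute all registers of that interval. So we can give all atoms their intended meanings. For $I=[a,b]$ of positive level, channel $b$ does not see $(x_{I^-},y_{I^-})$. As in claim 2 above, it follows that $Zero_I$, $Eq_I$, and $Next_I$ have their intended meanings.

If $Same_I(\sigma,\pi)$ holds, then $\sigma_{I^-}=\pi_{I^+}$. At level 1 this is immediate, and at higher levels it follows from the conjunct with $\nu=(\sigma,\pi)$. This proves Agreement.

Channel $a-1$ sees $x_I$, $y_I$, and, at positive levels, $x_{I^-}$. This proves Left Sharing, and Right Sharing is symmetric. Finally, $(x'_I,y'_I)$ can be changed arbitrarily without affecting channel $a-1$, and $(x_I,y_I)$ without affecting channel $b+1$. This proves Counting. □

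### 7.2 Message Length

Without linearity, a truncated unraveling gives small protocols.

LEMMA 12. *If some protocol satisfies a formula $\varphi$ of modal depth $d$, then so does a protocol with at most $(n|\varphi|+1)^{nd}$ values per channel, each of which occurs on a run.*

PROOF. We build the new protocol from copies of runs of the given one. Each new value $v$ inherits its atomic propositions from its original $\bar v$. At stage 0, copy a run where $\varphi$ holds.

At stage $j+1$, consider each value $v$ created at stage $j$, say on channel $k$, and each subformula $\Box_k\psi$ of $\varphi$ that is false on the runs through $\bar v$. Choose a run through $\bar v$ where $\psi$ fails. Copy it, using $v$ on channel $k$ and fresh values elsewhere. Stop after stage $nd$. The local conditions consist of the adjacent pairs in the copies. Stage $j$ adds at most $(n|\varphi|)^j$ copies, which gives the size bound.

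Every new run $u$ maps to an original run $\bar u$. The stages of adjacent values differ by at most 1, so those along a run differ by less than $n$. We claim that $u$ and $\bar u$ agree on a subformula of depth $d'$ whenever all values of $u$ have stage at most $n(d-d')$.

The atomic and Boolean cases are immediate. For $\Box_k\psi$, the induction hypothesis for $\psi$ applies to every run through $u(k)$. Hence truth of $\Box_k\psi$ passes from $\bar u$ to $u$. So does falsity, because $u(k)$ has stage less than $nd$ and has received a copy of a counterexample. Apply the claim to $\varphi$ and the run of stage 0. □

THEOREM 3. *Fix $n\ge4$. The formulas $\theta_{n,s}$ have length $O(s)$, and*

1. *over every field, some linear protocol satisfies $\theta_{n,s}$;*
2. *every permutable protocol satisfying $\theta_{n,s}$, and hence every linear one, has at least $\exp_{n-2}(s)$ values on each channel;*
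3. *some protocol with $s^{O(1)}$ values on each channel satisfies $\theta_{n,s}$.*

*The implied constants depend on $n$.*

PROOF. Claim 1 follows from Lemmas 11 and 1, and claim 3 from Lemmas 11 and 12. For claim 2, apply Lemma 10 to $I=[2,n-1]$. Both $x_I$ and $x'_I$ take $N_{n-3}=\exp_{n-2}(s)$ values. The first is determined by the value of any one of the channels $1,\dots,n-1$, and the second by the value of channel $n$. □

By Theorem 2 and the proof of Lemma 1, over a fixed finite field no family of formulas of length $O(s)$ on $n\ge4$ channels needs more than $\exp_{n-2}(O(s))$ values per channel. So the height of the tower in Theorem 3 is optimal.

### 7.3 Satisfiability

A *tile system* consists of a finite set $\Delta$ and relations $H_1,H_2\subseteq\Delta^2$. A *tiling* of $\mathbb Z_N^2$ or $\mathbb N^2$ is a map $f$ into $\Delta$ such that $(f(z),f(z+\delta_j))\in H_j$ for all points $z$ and $j=1,2$.

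We use the following standard fact. For each $h\ge1$, it is $h$-NEXPTIME-hard to decide, given a tile system, a tile $d_0$, and $s$ in unary, whether $\mathbb Z_N^2$ has a tiling that uses $d_0$, where $N=\exp_h(s)$. This follows from [2, Theorem 6.1.2]. The version there prescribes an initial row of tiles, which can be replaced by fresh copies of those tiles, each forcing the next.

THEOREM 4. *For every fixed $n\ge2$ and every field $\mathbb F$, satisfiability by linear protocols over $\mathbb F$ on $n$ channels is $h(n)$-NEXPTIME-complete under polynomial-time reductions.*

PROOF. For membership, guess a relay protocol within the bound of Theorem 2, with truth values for the atoms of the input formula, and evaluate the formula on all runs.

For hardness, put $N=\exp_{h(n)}(s)$. The reduction uses the next lemma.

LEMMA 13. *In time polynomial in $s$ one can construct a formula $\eta$ and a triple $S$ with the following properties.*

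1. *If $\eta$ and $Grid_{1,n}(S)$ hold throughout a component $W$ of a permutable protocol, then there are functions $g,g':W\to\mathbb Z_N^2$, invariant under $\sim_1$ and $\sim_n$ respectively, such that each $S^j$ implies $g'=g+\delta_j$, and $g'=g$ implies $S^0$.*
2. *In some finite relay protocol, $\eta$ holds on all runs, the secrets of $[1,n-1]$ and $[2,n]$ have coordinates $g$ and $g'$ ranging over $\mathbb Z_N^2$, and each $S^j$ is equivalent to $g'=g+\delta_j$.*

PROOF. For $n\ge4$, take $\eta=\theta_{n,s}$ and $S=S_{[2,n-1]}$, and apply Lemmas 10 and 11. For $n=2$, write $g$ and $g'$ in binary with atoms of channels 1 and 2, take Boolean formulas for $S$, and let $\eta$ be a tautology.

Let $n=3$. Here $N=2^{2^s}$, while the registers $x,x'$ of $[2,2]$ in $\theta_{3,s}$ have only $s$ bits. Give channel 1 further atoms for an $s$-bit index $i$, bits $u_1,u_2$, and carries $e_1,e_2$. Give channel 3 corresponding atoms for $i',u'_1,u'_2,e'_1,e'_2$. For $c=1,2$, put
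$$
\begin{aligned}
\eta&=\theta_{3,s}\wedge\Diamond_2(i=x')\wedge\Diamond_2(i'=x),\\
E_c&=\Box_2\big(i=i'\to(u_c\leftrightarrow u'_c)\big).
\end{aligned}
$$
Let $F_c$ be $\Box_2$ applied to the conjunction of
$$
\begin{aligned}
i'=0&\to e'_c,\\
i'=i&\to(e_c\leftrightarrow e'_c)\wedge(u'_c\leftrightarrow(u_c\oplus e_c)),\\
i'=i+1&\to(e'_c\leftrightarrow(e_c\wedge u_c)).
\end{aligned}
$$
The comparisons are Boolean formulas, and $i+1$ is computed without wrapping around. Let $S=(E_1\wedge E_2,\ F_1\wedge E_2,\ E_1\wedge F_2)$.

For property 1, note that by permutability the set of values of channel 1 occurring in the $\sim_2$-class of a run is $\sim_1$-invariant. By Lemma 10, $x'$ takes all values on each $\sim_1$-class. The conjunct $\Diamond_2(i=x')$ therefore makes $i$ take all values on each $\sim_2$-class. The same holds for $i'$. By splicing, any values of channels 1 and 3 that occur in a $\sim_2$-class occur there together.

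Consequently, on a $\sim_2$-class where $E_c$ holds, $u_c$ is a function of $i$. By $\Diamond_1S^0$ and the invariance just noted, this is so on every $\sim_2$-class. Read this function as a number $g_c<N$. Then $g=(g_1,g_2)$ is $\sim_1$-invariant. Define $g'$ symmetrically, using $\Diamond_3S^0$. Now $E_c$ is equivalent to $g_c=g'_c$. If $F_c$ holds, then $e_c$ and $e'_c$ are given by one function of the index, namely the sequence of carries in the addition of 1 to $g_c$. Hence $g'_c=g_c+1$.

For property 2, extend the protocol of Lemma 11 by independent secret coordinates $g,g',i,i'$ on the intervals $[1,2],[2,3],[1,1],[3,3]$. Let $u_c$ be bit $i$ of $g_c$, and let $u'_c$ be bit $i'$ of $g'_c$. Let $e_c$ say that all bits of $g_c$ below $i$ are 1, and let $e'_c$ say that all bits of $g'_c$ below $i'$ are 0. Then $\eta$ holds, $E_c$ expresses $g'_c=g_c$, and $F_c$ expresses $g'_c=g_c+1$. □

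To complete the reduction, take fresh atoms $q_d\in P_1$ and $q'_d\in P_n$ for $d\in\Delta$. Let $\chi$ be $\Box_1\Box_n$ applied to the conjunction of

- $\eta$, $Grid_{1,n}(S)$, and $\Diamond_1\Diamond_nq_{d_0}$;
- the statement that exactly one $q_d$ and exactly one $q'_d$ hold;
- $S^0\to\bigwedge_d(q_d\leftrightarrow q'_d)$;
- $\Diamond_1\big(S^j\wedge\bigvee_{(d,d')\in H_j}(q_d\wedge q'_{d'})\big)$ for $j=1,2$.

Given a tiling $f$ that uses $d_0$, take the relay protocol of Lemma 13 and let channels 1 and $n$ display the tiles $f(g)$ and $f(g')$. This protocol satisfies $\chi$. By Lemma 1, so does a linear protocol.

Conversely, suppose that $\chi$ holds on a component of a linear protocol, and take $g,g'$ from Lemma 13. Both are surjective by Lemma 9. If $g(w_1)=g'(w_2)$, choose $w$ with $w_1\sim_1w\sim_nw_2$. Then $w\Vdash S^0$, so channel 1 at $w_1$ and channel $n$ at $w_2$ display the same tile. Hence there is a single function $f:\mathbb Z_N^2\to\Delta$ such that these channels always display $f(g)$ and $f(g')$. The last item makes $f$ a tiling, and the first makes it use $d_0$. □

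## 8. CONCLUSIONS

### 8.1 Directed and Infinite Chains

In [12], directed protocols are those in which each value of a channel is compatible with some value of the next channel. Relay protocols and the protocols of Lemma 12 have this property. Hence Theorems 2–4 remain true if all protocols are required to be directed.

The results also apply to the chain indexed by $\mathbb Z$. After a shift, a formula mentions only channels in some interval $[1,n]$. A linear protocol on $[1,n]$ extends to $\mathbb Z$ by zero spaces and vacuous local conditions. Conversely, given a linear protocol on $\mathbb Z$, keep the channels $1,\dots,n$, together with those values and adjacent pairs that occur on runs. These form subspaces. By repeated splicing, each run of the restricted protocol extends to a run on $\mathbb Z$, so truth is preserved.

Thus the six axiom schemes, stated for $\mathbb Z$ as in [12], are sound and complete for linear protocols on the infinite chain. Their logic is decidable. By Theorem 4 and the time hierarchy theorem, it is not decidable in elementary time.

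### 8.2 Communication Networks

A *network* is a finite connected multigraph without loops. Its edges are channels, and each vertex imposes a local condition on its incident edges [13]. A protocol is linear if its value sets are finite-dimensional vector spaces and its local conditions are subspaces. The step from chains to networks, which Naumov and Tao carried out for arbitrary protocols, has no counterpart for linear protocols over a finite field.

THEOREM 5. *Let a network have at least three channels and not be a chain. For every field $\mathbb F$, satisfiability by linear protocols over $\mathbb F$ on this network is undecidable. If $\mathbb F$ is finite, the formulas true on all runs of all such protocols are not recursively enumerable.*

PROOF. The network has a vertex of degree at least 3 or is a cycle. In either case there are channels $A,B,C$ such that each two lie on a path avoiding the third.

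Given a tile system, use atoms to let these channels display tiles $T_A,T_B,T_C$. Take further atoms $p,p'\in P_A$ and $q,q'\in P_B$. Let $\chi$ be $\Box_A\Box_B\Box_C$ applied to the statement that each of the three channels displays exactly one tile and that
$$\Diamond_Cp\wedge\Diamond_Bp'\wedge\Diamond_Cq\wedge\Diamond_Aq',$$
$$p\to(T_C,T_B)\in H_2,\qquad p'\to T_B=T_C,$$
$$q\to(T_C,T_A)\in H_1,\qquad q'\to T_A=T_C.$$

Suppose that $f$ tiles some $\mathbb Z_N^2$. Take three independent secrets in a space $\mathbb F^d$, and read them as numbers $x,y,z$ through a surjection onto $\mathbb Z_N$. Route them along the three paths, with each vertex requiring its copies of the same secret to agree, so that $A$ sees exactly $y,z$, channel $B$ sees exactly $x,z$, and $C$ sees exactly $x,y$. Unused channels carry the zero space. This protocol is linear. Put
$$T_C=f(x,y),\qquad T_B=f(x,z),\qquad T_A=f(z,y).$$
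Let $p,p',q,q'$ mean $z=y+1$, $z=y$, $z=x+1$, and $z=x$. Then $\chi$ holds.

Conversely, let $r\Vdash\chi$ in a linear protocol. Let $x,y,z$ now range over the runs that vanish on $A,B,C$, respectively. The body of $\chi$ holds at every run $r+x+y+z$. The value of $A$ does not depend on $x$, and varying $x$ gives the whole $\sim_A$-class. The same is true of $B$ with $y$ and of $C$ with $z$.

Using $\Diamond_Cp$ and $\Diamond_Bp'$ alternately, choose $y_0,z_0,y_1,z_1,\dots$ so that $p$ holds at $(y_j,z_j)$ and $p'$ holds at $(y_{j+1},z_j)$. Then, for every $x$,
$$\big(T_C(x,y_j),T_C(x,y_{j+1})\big)=\big(T_C(x,y_j),T_B(x,z_j)\big)\in H_2.$$
In the same way, $q$ and $q'$ give $x_0,x_1,\dots$ with $(T_C(x_i,y),T_C(x_{i+1},y))\in H_1$ for every $y$. Hence $(i,j)\mapsto T_C(x_i,y_j)$ tiles $\mathbb N^2$.

Gurevich and Koryakov [10] proved that no decidable set contains all tile systems that tile some $\mathbb Z_N^2$ and excludes all those that do not tile $\mathbb N^2$. So satisfiability is undecidable. Over a finite field, linear protocols are finite, so the satisfiable formulas are recursively enumerable. The valid formulas therefore are not. □
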